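# Lower Bounds for Focused Algorithms that Decide the Safety of States in Fully Observable Non-deterministic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmalz and Jain decide whether a state of a non-deterministic planning task is safe with iPI, a policy iteration that takes $O(nM)$ time for $n$ states and $M$ transitions. Linear-time algorithms exist, but they may explore large parts of a task that iPI never touches. We ask whether one can have both advantages. Call an algorithm *focused* if, like iPI, it only reads actions that can be reached from the initial state by following the action order and skipping refuted actions.

We prove two unconditional lower bounds for focused algorithms, deterministic or zero-error randomised. With $O(n\log n)$ bits of memory, as used by iPI, they need $\Omega(n^3/\log^2 n)$ time on tasks with $O(n^2)$ transitions. In this class, iPI's worst case on dense tasks is therefore optimal up to a factor $O(\log^2 n)$. With unlimited memory they still need $\Omega(M(\log M/\log\log M)^2)$ time on a word RAM, so none is linear. The first bound does need a memory limit: we give a focused algorithm that caches transitions and runs in $O(M+n^2M^{1/3})$ time.

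## 1 Introduction

Testing a learned policy for faults requires deciding, for many states, whether some policy avoids failure from that state. Schmalz and Jain (2026), henceforth SJ, compare three algorithms for this problem in fully observable non-deterministic (FOND) planning. TarjanSafe explores little but can take exponential time. Prop-$\mathcal U$ is linear but must enumerate the unsafe region. Their algorithm iPI follows an action order, moves to a later action only after the earlier ones are refuted, and stores no transitions. Its worst-case bound exceeds Prop-$\mathcal U$'s by a factor $n$.

If only best and worst cases matter, that factor can already be removed. The local algorithm of Liu and Smolka (1998) searches forward and runs in linear time. However, it stores transitions, and it keeps working on states that the candidate policy no longer reaches. Jensen et al. (2023) give methods for pruning such detached regions. The remaining question is whether iPI's selective exploration can be had in linear time.

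In this paper, we show that it cannot, whatever data structures are used. We build tasks that force a focused algorithm to list, round after round, the vertices that are reachable in a graph. With little memory it must keep rereading the graph. With unlimited memory it must solve a hard dynamic data structure problem.

Superlinear lower bounds are known for richer planning objectives under complexity conjectures (Chatterjee et al. 2018). We know of no unconditional one for focused safety algorithms as a class. The closest unconditional results concern dynamic reachability, where Larsen and Yu (2023) proved $\tilde\Omega(\log^{3/2}n)$ per operation and Ko (2026a; 2026b) proved $\Omega((\log n/\log\log n)^2)$. Those bounds assume worst-case update times or leave a much larger initial graph uncharged. We need a total cost that is superlinear in the whole input, so we prove the required bound directly.

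Our contributions are a reduction from listing problems to focused safety checking, a time–memory tradeoff that nearly matches iPI, a superlinear bound for unlimited memory, and a faster focused algorithm for dense tasks. Both lower bounds require exact focus. They do not cover algorithms that speculate, even mildly.

## 2 Background

We use SJ's **state-avoiding tasks**. A task has an initial state $s_0$ and a set of fail states. Each state has a non-empty ordered list of actions, and each action has a non-empty list of distinct outcomes. A state is **safe** if some policy never reaches a fail state from it. We write $n$ for the number of states and $M$ for the number of transitions, which SJ bound by $bm$. Logarithms are binary and $[k]=\{1,\dots,k\}$.

An algorithm receives $s_0$ and upper bounds on $n$ and $M$. A **read** names a state, one of its actions and a position. It returns the outcome at that position, with its fail flag and number of actions, or reports that the list has ended. Algorithms may be randomised but must always be correct, and we measure expected cost on the worst task.

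iPI repeats a depth-first search from $s_0$. It tries the actions of each state in order, and marks the state unsafe when every action has a marked outcome. Every pass but the last marks a new state, so iPI takes $O(nM)$ time. For $M$ polynomial in $n$, it needs $O(n\log n)$ bits. (We let iPI stop after a pass that marks nothing. The printed pseudocode also repeats after meeting an old mark.)

A set $Z$ of states is **grounded** if it can be listed so that each member is a fail state or has, in every action, an outcome that is listed earlier. All members of a grounded set are unsafe. An action of $s$ is **enabled** under $Z$ if $s\notin Z$ and every earlier action of $s$ has an outcome in $Z$.

**Definition 1.** A pair $(s,a)$ is **in focus** if, for some grounded $Z$, action $a$ is enabled and $s$ is reachable from $s_0$ through enabled actions. An algorithm is **focused** if, on every task and for all coin tosses, it reads only pairs in focus.

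The definition does not restrict the order of reads, rereading or bookkeeping.

**Proposition 1.** *iPI and TarjanSafe are focused.*

*Proof.* Consider any read, and let $Z$ contain the fail states and the states marked unsafe so far. This set is grounded. States on the recursion stack are unmarked, and each has moved past an action only after finding a marked outcome of it. So the stack is a path of enabled actions that ends in the pair being read. ∎

Hence every algorithm that always reads a subset of the pairs read by iPI is focused. This is domination in the sense of Dechter and Pearl (1985), and it includes every faster implementation of iPI's search.

Focus can save an unbounded amount of work. Let the first action of $s_0$ lead to $u$ and the second be a self-loop. Let $u$ have one action, whose outcomes are $v$ and a fail state. Let the first action of $v$ lead to $u$ and the second into a huge region. That region is out of focus, because entering it requires $u\in Z$, which cuts $v$ off. Liu and Smolka's algorithm, having visited $v$, resumes it when $u$ is marked and enters the region.

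## 3 Bounds

We first give the reduction behind both lower bounds, then apply it twice, and finally present our algorithm. Table 1 summarises the results.

| Algorithm | Focused | Memory | Worst case |
|---|---|---|---|
| Prop-$\mathcal U$, Liu–Smolka | no | $O(M)$ words | $O(M)$ |
| iPI | yes | $O(n\log n)$ bits | $O(nM)$ |
| any (Cor. 1) | yes | $O(n\log n)$ bits | $\Omega(nM/\log^2n)$ for $M=\Theta(n^2)$ |
| any (Thm. 2) | yes | unlimited | $\Omega(M(\log M/\log\log M)^2)$ |
| cPI (Thm. 3) | yes | $O(M)$ words | $O(M+n^2M^{1/3})$ |

*Table 1: Known and new worst-case bounds.*

### 3.1 Forcing an Algorithm to List Reachable Vertices

The construction has $R$ **rounds** and $B\ge 2R$ disjoint **blocks**. A block is a directed acyclic graph whose sinks are called **exits**. For each round, each block has one **source** vertex and a set of **active** exits, at least one of which is reachable from the source. Each exit also has a set of **wake-up** rounds. This set contains $R$ and every $j$ such that the exit is inactive in round $j$ and active in round $j+1$.

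We choose exits $e_1,\dots,e_h$, called **traps**, where $0\le h\le R$. A block is **live** in round $j$ if it contains no $e_i$ with $i<j$. Let $N_j$ be the set of exits that are active in round $j$ and reachable from the round-$j$ source of a live block. We require $e_j\in N_j$. Since $N_j$ is never empty, every sequence of traps extends to one of length $R$.

The task $\Theta(e_1,\dots,e_h)$ has the following states.

- **Clock states** $g_0,\dots,g_R$. The only fail state is $g_0$, which has a self-loop, and $s_0=g_R$. For $j\geq1$, the first action of $g_j$ leads to $g_{j-1}$. The outcomes of its second action are the round-$j$ sources of the live blocks.
- **Inner vertices.** Each has one action, whose outcomes are its successors. The list may also contain **padding** states, which only have a self-loop.
- **Exits.** The **timetable** of $e$ lists, in increasing order of $j$, every $g_j$ such that $j$ is a wake-up round of $e$ or $e\in N_j$. If $e=e_j$, the entries from $g_j$ onwards are replaced by the single entry $g_0$.

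An exit chooses among the entries of its timetable in order. We realise this in one of two ways. A **flat** exit has $R$ actions, of which the $i$-th leads to the $i$-th entry, with the last entry repeated. A **chained** exit has one state per entry, whose first action leads to the entry and whose second leads to the next state. In the last state of a chain, both actions lead to the entry.

Suppose $e$ is active in round $j$ and is not an earlier trap. Its **$j$-entry** is the position in its timetable that follows all $g_i$ with $1\le i<j$. For $e\in N_j$, this position holds $g_0$ if $e=e_j$, and $g_j$ otherwise.

**Lemma 1.** *Fix a focused algorithm, its coins, traps $e_1,\dots,e_R$ and a round $j$. Let $\Theta=\Theta(e_1,\dots,e_R)$ and $\Theta'=\Theta(e_1,\dots,e_{j-1})$.*

*(a) The run on $\Theta'$ reads the $j$-entries of exactly the exits in $N_j$, and no $(j+1)$-entry.*

*(b) It reads source lists only for rounds up to $j$, and block vertices only if they are reachable from those sources. Of a timetable's entries $g_l$ with $l\ge j$, it reads at most the first. If it does, then $l=j$ for an exit active in round $j$, and otherwise $l$ is the exit's first wake-up round from $j$ onwards.*

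*(c) The runs on $\Theta$ and $\Theta'$ agree until the $j$-entry of $e_j$ is first read.*

*Proof.* In $\Theta$, every $g_i$ is unsafe, by induction on $i$. Indeed, all entries of $e_i$ are earlier clock states, so $e_i$ is unsafe. Hence so is the round-$i$ source that reaches it, and both actions of $g_i$ have an unsafe outcome.

In $\Theta'$, the states $g_j,\dots,g_R$ are safe. Let $g_j$ take its second action, let the later clock states take their first, and let the exits of live blocks choose $g_R$. The two tasks therefore have different answers.

Let $Z$ be grounded in $\Theta'$, and let $i\ge1$ be least with $g_i\notin Z$. Then $i\le j$. Since $g_l\in Z$ requires $g_{l-1}\in Z$, no later clock state is in $Z$. So only $g_i$ can have its second action enabled. Timetables lead only to clock states. Thus every block vertex reached through enabled actions is reachable from the round-$i$ source of a block that is live in round $i$.

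Consider an exit $e$ reached in this way. If $i<j$ and $e=e_i$, its timetable is the same in both tasks and contains only indices below $j$. Otherwise, let $g_l$ be its first entry with $l\ge i$. No later entry is enabled, because $g_l\notin Z$. There are two cases.

- If $e$ is active in round $i$, then $e\in N_i$ and $l=i$.
- If not, $e$ stays inactive up to and including its first wake-up round from $i$ onwards, and $l$ is that round.

This proves (b). In both cases, $l<j'$ for every round $j'>i$ in which $e$ is active. So no $(j+1)$-entry is in focus, and a $j$-entry is in focus only if $i=j$ and $e\in N_j$. The two cases also show that every pair in focus in $\Theta'$ has the same outcomes in $\Theta$, except for the $j$-entry of $e_j$. This proves (c).

Finally, suppose the run on $\Theta'$ skips the $j$-entry of some $e\in N_j$. Choose $e_j=e$ and any later traps. By (c), the algorithm gives the same answer on a safe and an unsafe task, which is impossible. ∎

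The run on $\Theta$ thus divides into rounds, where round $j$ ends when the $j$-entry of $e_j$ is first read. We say that the algorithm **reports** an exit in round $j$ when it first reads that exit's $j$-entry. By Lemma 1, it reports only members of $N_j$, in an order that does not depend on $e_j$. If $e_j$ is uniform in $N_j$, the number of reports in round $j$ is therefore uniform in $\{1,\dots,|N_j|\}$.

### 3.2 Small Memory

Here we count only reads, and computation is free. The proof uses the method of Borodin and Cook (1982). A related tradeoff for Boolean matrix–vector products is due to Chakraborty, Kamma and Larsen (2018).

**Theorem 1.** *There is a constant $c>0$ with the following property. Let $n$ be large, $\ell\le n$ and $n\log n\le S\le cn\min(\ell,\sqrt n)$. Every focused algorithm with $S$ bits of memory makes*
$$\Omega\!\left(\frac{n^2\ell}{S}\cdot\min\Big(\ell,\frac{n^2}{S}\Big)\right)$$
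*expected reads on some task with $O(n)$ states and $O(n\ell)$ transitions.*

*Proof.* Set
$$K=\lceil192S/n\rceil,\quad B=\lfloor n/K\rfloor,\quad \gamma=\lfloor\ell/K\rfloor,\quad R=\min(\lfloor B/2\rfloor,\ell).$$
For small $c$, we have $\gamma\ge1$ and $R\ge K$.

*The tasks.* Each block has $K$ inner vertices, called rows, and $2K$ exits $(k,x)\in[K]\times\{0,1\}$. The outcome list of a row consists of $K$ **slots** with $\gamma$ positions each. The $k$-th slot has a uniformly random bit $x$ and holds the exit $(k,x)$ at a uniformly random position. All these choices are independent. Every other position holds a padding state that depends only on its place in the list. In total there are $N=K^2B\ge96S$ slots.

The source in round $j$ is row $j\bmod K$. All exits are flat and always active, and every round is a wake-up round. Each trap $e_j$ is uniform in $N_j$. The task has $O(n)$ states and $O(n\ell)$ transitions. Apart from the rows' lists, it is determined by the traps.

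*Many bits are announced.* Divide the rounds into $\lfloor R/K\rfloor$ **sweeps** of $K$ consecutive rounds. A report of exit $(k,x)$ correctly announces the bit of the $k$-th slot of that block's current row. Different reports in a sweep concern different slots. Since $|N_j|\ge KB/2$, a sweep has at least $N/4$ reports in expectation, and it never has more than $N$. So with probability at least $1/8$ it has at least $N/8$ reports.

*Announcing many bits takes many reads.* Let $t=\lfloor N\gamma/400\rfloor$. Fix the coins used in the sweep, a memory state at its start and a sequence of traps. Run the algorithm from that state for at most $t$ reads, answering reads outside the rows according to the fixed traps. This is a decision tree on the random slots.

A slot is **hit** when the position of its exit is read. Call a read *early* if fewer than $\gamma/2$ positions of its slot were read before. At most $2t/\gamma\le N/32$ slots are hit by reads that are not early. An early read hits a new slot with conditional probability at most $2/\gamma$. With $q=\lceil N/32\rceil$, the probability of at least $q$ such hits is at most
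$$\binom tq\Big(\frac2\gamma\Big)^q\le\Big(\frac{2et}{\gamma q}\Big)^q\le2^{-N/32}.$$
Otherwise at most $N/16$ slots are hit. Announcing $N/8$ slots then requires announcing $N/16$ slots that have not been hit. Each such announcement is correct with conditional probability $1/2$. So the tree announces $N/8$ slots without error with probability at most $2\cdot2^{-N/32}\le2\cdot2^{-3S}$.

There are at most $2^S$ memory states and $(2n)^R\le2^S$ trap sequences. By a union bound, the actual sweep makes $N/8$ reports within $t$ reads with probability $o(1)$. Each sweep therefore has $\Omega(t)=\Omega(n\ell)$ expected reads. Multiplying by $\lfloor R/K\rfloor$ gives the bound for a random task, and hence for some task. ∎

Taking $\ell=n$ gives $\Omega(n^5/S^2)$ reads.

**Corollary 1.** *On tasks with $O(n)$ states and $O(n^2)$ transitions, every focused algorithm with $O(n\log n)$ bits has worst-case runtime $\Omega(n^3/\log^2n)$, while iPI takes $O(n^3)$.*

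This comparison uses the true number $M$ of transitions. Our actions have very unequal sizes, so $bm$ overestimates $M$.

### 3.3 Unlimited Memory

With enough memory no transition is read twice, so a lower bound must count computation. We use the cell-probe model (Yao 1981), which charges only for memory accesses.

**Theorem 2.** *For all large $M$, every focused algorithm on a word RAM with $\Theta(\log M)$-bit words takes expected time $\Omega(M(\log M/\log\log M)^2)$ on some task with at most $M$ transitions and at most two actions per state.*

We first describe the blocks. For a large integer $d$, set
$$\Delta=d^8,\quad\beta=d^{10},\quad W=\Delta^{30d},\quad p=d\Delta^2+1,\quad P=(\mathbb Z_p^2)^d.$$
Elements of $P$ are **positions** and elements of $[W]$ are **lanes**. For $\alpha\in[\Delta]$, let $v_t(\alpha)\in P$ have $(\alpha,\alpha^2)$ in coordinate $t$ and zero elsewhere. A **direction** is a vector $a\in[\Delta]^d$, and $v(a)=\sum_tv_t(a_t)$.

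*Rounds.* The rounds are the tuples $(z_{d+1},\dots,z_1,x,y)\in[\beta]^{d+1}\times P\times[W]$ in lexicographic order, so $R=2^{\Theta(d\log d)}$. An **$i$-period** consists of the $\beta^i|P|W$ rounds that agree on $z_{d+1},\dots,z_{i+1}$.

*Layers.* For $i\in[d]$, layer $i$ has an entry level $[\beta]^{i-1}\times P\times[W]$ and levels $0,\dots,d$, each a copy of $[\beta]^i\times P\times[W]$. Its edges are as follows.

- An entry vertex $(z,x,y)$ has $\beta$ edges to level 0, one for each digit that can be appended to $z$.
- For each $\alpha\in[\Delta]$, vertex $(z,x,y)$ of level $t-1$ has an edge to $(z,\,x+v_t(\alpha),\,\pi_{t,z,x,\alpha}(y))$ on level $t$. The maps $\pi$ are independent uniform permutations of $[W]$.
- A vertex of level $d$ has one edge, to the same triple on the entry level of the current layer $i+1$. In layer $d$, these vertices are the exits instead.

Each block receives a fresh copy of layer $i$ at the start of every $(i+1)$-period. The block is the union of all these copies. A copy has $O(d\Delta\beta^i|P|W)$ edges, which is $O(1/d)$ per round of its period. So a block has $O(R)$ edges.

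*Queries.* In round $(z_{d+1},\dots,z_1,x,y)$, the active exits are those with digits $z_1,\dots,z_d$ and position $x$. Each block draws an independent uniform direction $a$. Its source is the entry vertex of its current layer 1 with position $x-d\,v(a)$ and lane $y$. We call a block together with a round a **query**.

Exactly one path leads from the source to an active exit. Its digits are forced. If it uses directions $a^1,\dots,a^d$ in the $d$ layers, it must satisfy $\sum_iv(a^i)=d\,v(a)$. In coordinate $t$, this says $\sum_ia^i_t=da_t$ and $\sum_i(a_t^i)^2=da_t^2$. Both equations hold over the integers, since $p>d\Delta^2$. Thus $\sum_i(a^i_t-a_t)^2=0$, and every $a^i$ equals $a$. This use of convexity follows Hesse (2003).

We call this path the query's **route**, and its final lane the **answer**. Following a route takes $O(d^2)$ probes.

In the **route problem**, an online algorithm receives each layer when it is created, and the $B$ directions of each round. It must output a round's $B$ answers before it receives further input. Between inputs, all its state is kept in memory cells.

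**Lemma 2.** *Let $B=2^{O(d\log d)}$, and let cells and addresses have $O(d\log d)$ bits. For large $d$, every always-correct algorithm for the route problem makes at least $d^2BR/20$ probes in expectation.*

The proof is in Appendix A.

*Proof of Theorem 2.* Use these blocks with chained exits and only the required wake-up rounds. Each exit has at most $\beta+1$ wake-up rounds, and each block contributes at most one exit to each $N_j$. So every task has at most $C_0BR$ transitions, for a constant $C_0$. Choose the largest $d$ with $C_0R^3\le M$, and put $B=\lfloor M/(C_0R)\rfloor\ge R^2$. Then $d=\Theta(\log M/\log\log M)$.

Suppose a focused algorithm takes expected time at most $T$ on all these tasks. We solve the route problem by simulating it. We store the input, the source lists and the timetable entries of completed rounds, using $O(BR)$ probes in total. By Lemma 1(b), we can then answer any read on $\Theta(e_1,\dots,e_{j-1})$ with $O(1)$ probes, without knowing $N_j$ or any future input.

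Fix a small constant $\varepsilon>0$. In round $j$, we do the following.

1. Simulate the algorithm on $\Theta(e_1,\dots,e_{j-1})$, buffering its writes, until it has reported $\lceil(1-\varepsilon)|N_j|\rceil$ exits. Each report gives the answer for one block.
2. Obtain the other answers by following their routes. There are at most $\varepsilon B+R$ of them, including those of blocks that are no longer live.
3. Discard the buffered writes and draw $e_j$ uniformly from $N_j$. Rerun the round with the same coins until it reads the $j$-entry of $e_j$, and return $g_0$ for that read.

The reruns form a run on $\Theta(e_1,\dots,e_R)$, whose traps are independent of the algorithm's coins. Their expected total length is thus at most $T$. With probability at least $\varepsilon$ over $e_j$, step 3 lasts at least as long as step 1. So step 1 costs $O(T/\varepsilon)$ in total. Lemma 2 gives
$$\frac{d^2BR}{20}\le O(T/\varepsilon+BR)+O(d^2)\,(\varepsilon B+R)R.$$
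For small $\varepsilon$ and large $d$, it follows that $T=\Omega(d^2BR)=\Omega(d^2M)$. ∎

### 3.4 Caching Transitions

We now show that Corollary 1 fails without a memory limit. Our algorithm, **cached policy iteration** (cPI), postpones edges into states of high in-degree. This is similar to the sparsification that Chatterjee and Henzinger (2014) use for Büchi games. We assume that states can index arrays.

Fail states count as marked. An unmarked state either has a **current** action or is **open**, and initially it is open. *Expand*$(s)$ reads the remaining actions of an open state $s$ in order, until it finds one without a marked outcome. That action becomes current and is entered in reverse lists at its outcomes. If there is none, $s$ is marked. Every current action with outcome $s$ is then **refuted**: it leaves the reverse lists and its state becomes open.

Let $\theta=\lceil M^{1/3}\rceil$. An action is **large** if it has more than $\theta$ outcomes, and large actions have their own reverse lists. *Sparsify* keeps all edges of current actions, except those from a large action into a state that is an outcome of more than $\theta$ large current actions. It keeps $O(n\theta)$ edges and takes $O(n\theta)$ time. An action that becomes current later keeps all its edges until the next call.

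```
Algorithm 1: cPI (s0 is not a fail state)
repeat                                          // one epoch
  A ← ∅;  Q ← {s0};  count ← 0;  Sparsify
  while count ≤ θ
    search from Q \ A along kept edges, avoiding A;
      Expand each open state met; stop if a state gets marked
    if a state t was marked
      if t = s0 return unsafe
      count ← count + number of large actions refuted by t
      Sparsify
    else
      add the visited states to A
      add all outcomes of their current actions to Q
      if Q ⊆ A return safe
```

**Theorem 3.** *cPI is correct and focused. It uses $O(M)$ words and $O(M+n^2M^{1/3})$ time.*

*Proof.* We claim that refuting the action of a state in $A$ ends the epoch. Consider the first such event in an epoch, where marking $t$ refutes the action of $s\in A$. State $t$ was open, so $t\notin A$. Hence the edge $(s,t)$ was not kept during the search that added $s$ to $A$. At the preceding *Sparsify*, which belongs to this epoch, $t$ was an outcome of more than $\theta$ large current actions. All of them have now been refuted, so the epoch ends.

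Consequently, throughout an epoch, all states in $A\cup Q$ and all states visited by the search are reachable from $s_0$ through current actions. The marked states form a grounded set, so every read is in focus and the answer "unsafe" is correct. If $Q\subseteq A$, the current actions form a safe policy on $A$.

Reading actions and maintaining reverse lists take $O(M)$ time in total. There are at most $n$ markings. Between two markings each state is visited at most once, which costs $O(n\theta)$ plus the edges of newly read actions. Updating $Q$ costs $O(n^2)$ per epoch. Every completed epoch refutes actions with more than $\theta^2$ transitions in total, so there are at most $1+M/\theta^2$ epochs. The runtime is $O(M+n^2\theta+n^2M/\theta^2)$. ∎

For $M=O(n^2)$, this is $O(n^{8/3})$. By Theorem 1, any focused algorithm that is this fast needs $\Omega(n^{7/6})$ bits.

## 4 Conclusion

On dense tasks, iPI's worst case is optimal up to a factor $O(\log^2n)$ among focused algorithms with its memory. Caching transitions gives a polynomial improvement, but no amount of memory makes a focused algorithm linear. A linear-time algorithm must therefore sometimes read actions that iPI would ignore.

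Two questions remain open. With unlimited memory, our lower and upper bounds are far apart. We also do not know how much speculation is needed for linear time, since the traps in our tasks are exposed by reading ahead in the timetables.

## Appendix A: Why Are Routes Hard to Follow?

We prove Lemma 2. Charging probes to a tree of periods follows Pătraşcu and Demaine (2006) and Weinstein and Yu (2016). Making answers longer than queries follows Larsen (2012). The final count adapts the butterfly argument of Pătraşcu (2011).

*Proof of Lemma 2.* By averaging, we may fix the algorithm's coins. The input of an $(i+1)$-period consists of layer $i$ for all blocks, followed by the inputs of $\beta$ consecutive $i$-periods.

Let $J$ be an $i$-period with $i\in[d]$, and let $J^+$ be the $(i+1)$-period that contains it. Then $J$ has $m=B\beta^i|P|W$ queries. This is also the number of vertices on each level $0,\dots,d$ of layer $i$, counted over all blocks.

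Let $U(J)$ be the set of cells written in $J^+$ before $J$ begins. Let $C(J)\subseteq U(J)$ contain those that $J$ reads before overwriting them. For such a read, $J^+$ is the smallest period that contains both the read and the cell's last write. So $\sum_J|C(J)|$ is at most the total number of probes. We will show that
$$\Pr\big[\,|U(J)|\le d^3\beta m\ \text{ and }\ |C(J)|\le dm/10\,\big]\le\tfrac1{10}+o(1).\tag{1}$$

This implies the lemma. We may assume that the expected total is at most $d^2BR$. For each $i$, the average of $\mathbb E|U(J)|$ over the $i$-periods is then at most $d^2\beta m$. By Markov's inequality and (1), we have $|C(J)|>dm/10$ with average probability at least $1/2$. There are $BR/m$ such periods, so each of the $d$ values of $i$ contributes at least $dBR/20$.

To prove (1), fix all input except the permutations $\Pi$ of layer $i$ in $J^+$ and the vector $\mathbf a$ of the $m$ directions in $J$. Then $U(J)$ and its contents at the start of $J$ depend only on $\Pi$. A query's **segment** consists of the $d$ edges of its route between levels 0 and $d$ of layer $i$. We use two facts.

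- **(F1)** For a fixed direction and level of layer $i$, mapping each query to its route's vertex on that level is a bijection. The block and digits are preserved, and the position is shifted by a constant. Once these are fixed, the lanes undergo a fixed permutation.
- **(F2)** A query's direction and answer determine the end of its segment, because the later layers are fixed and permute the lanes.

*Step 1: most direction vectors are spread.* The **load** of a vertex or edge is the number of segments that use it. Call $\mathbf a$ **spread** if:

1. the squared loads of the vertices on levels $0,\dots,d-1$ sum to at most $20dm$;
2. at most $m/100$ segments share an edge with another segment;
3. no permutation is used by more than $2W/\Delta$ segments.

Fix $\Pi$. By (F1), each vertex has expected load 1, and each edge between levels 0 and $d$ has expected load $1/\Delta$. A vertex load is a sum of independent indicators, so its second moment is at most 2. Condition 1 therefore fails with probability at most $1/10$.

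A segment shares an edge with probability at most $d/\Delta$, so condition 2 fails with probability $o(1)$. Each permutation is used $W/\Delta$ times in expectation. A Chernoff bound and a union bound over $2^{O(d\log d)}$ permutations show that condition 3 fails with probability $o(1)$. Note that condition 3 does not depend on $\Pi$.

*Step 2: a few cells account for few edges.* A **patch** is a set of at most $dm$ addresses with contents. It **solves** $\mathbf a$ if the following gives correct answers: take the memory at the start of $J^+$, overwrite it with the patch, and run $J$ on $\mathbf a$. If $|C(J)|\le dm$, then $C(J)$ with its contents at the start of $J$ solves the actual $\mathbf a$.

We claim that, with probability $1-o(1)$ over $\Pi$, every patch has a set $F$ of at most $d^3m$ edges with the following property. For every spread $\mathbf a$ that the patch solves, at least $0.89m$ segments lie inside $F$.

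Start with $F=\emptyset$. While some spread solved vector violates the property, add its segments to $F$. Each step adds at most $dm$ edges, so it suffices to rule out $h=d^2$ steps. List all added segments in order, and call one **novel** if it has an edge that no earlier one has. By condition 2, each step contributes at least $m/10$ novel segments.

Fix a patch and $h$ vectors that satisfy condition 3. The simulated answers are then independent of $\Pi$, and by (F2) they predict the end of every segment. Reveal $\Pi$ along the $hm$ segments in order. At most $2hW/\Delta\le W/2$ values of each permutation are revealed, so each new value is uniform over at least $W/2$ lanes.

On each level, at most one vertex leads to a segment's predicted end along previously revealed edges in its direction. If the segment is novel and correctly predicted, its last new edge must hit such a vertex. Given the earlier segments, this has probability at most $2d/W$. So at least $hm/10$ segments are novel and correctly predicted with probability at most $2^{hm}(2d/W)^{hm/10}$.

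There are $2^{O(d^2m\log d)}$ patches and at most $\Delta^{dhm}$ sequences of vectors. Since $W=\Delta^{30d}$, the union bound is at most
$$2^{O(d^2m\log d)}\big(2(2d)^{1/10}\Delta^{-2d}\big)^{d^2m}=o(1).$$
This proves the claim.

*Step 3: few spread vectors fit inside few edges.* Fix $\Pi$ and a set $F$ of at most $d^3m$ edges. Consider a spread $\mathbf a$ with at least $0.89m$ segments inside $F$.

Call a vertex **heavy** if more than $\sqrt\Delta=d^4$ of its outgoing edges are in $F$. There are at most $m/d$ heavy vertices. By condition 1 and the Cauchy–Schwarz inequality, their total load is at most $\sqrt{20}\,m\le0.01dm$. So at least $0.88dm$ of the $dm$ steps of the segments are **cheap**, meaning that they leave a non-heavy vertex along an edge of $F$.

Describe $\mathbf a$ by first giving the multiset of level-0 vertices, for which there are at most $4^m$ choices. Then follow the segments one at a time, stating for each step whether it is cheap and which edge it takes. A cheap step has at most $\sqrt\Delta$ choices, and any other step has at most $\Delta$. By (F1), a segment's start and direction identify its query, so the description determines $\mathbf a$. The number of such vectors is therefore at most
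$$4^m\,2^{dm}\,\Delta^{0.44dm+0.12dm}=2^{(d+2)m}\Delta^{0.56dm}.$$

*Step 4: counting.* Fix $\Pi$ for which the claim of Step 2 holds and $|U(J)|\le d^3\beta m$. The number of subsets of $U(J)$ of size at most $dm/10$ is at most
$$(10e\,d^2\beta)^{dm/10}\le\Delta^{0.2dm}.$$
Each subset gives one patch. By Steps 2 and 3, at most $2^{(d+2)m}\Delta^{0.76dm}$ spread vectors have $|C(J)|\le dm/10$. This is an $o(1)$ fraction of all $\Delta^{dm}$ vectors. Together with Step 1, this proves (1). ∎

## References

Borodin, A.; and Cook, S. 1982. A Time-Space Tradeoff for Sorting on a General Sequential Model of Computation. *SIAM J. Comput.*

Chakraborty, D.; Kamma, L.; and Larsen, K. Green. 2018. Tight Cell Probe Bounds for Succinct Boolean Matrix-Vector Multiplication. *STOC.*

Chatterjee, K.; Dvořák, W.; Henzinger, M.; and Svozil, A. 2018. Algorithms and Conditional Lower Bounds for Planning Problems. arXiv:1804.07031.

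Chatterjee, K.; and Henzinger, M. 2014. Efficient and Dynamic Algorithms for Alternating Büchi Games and Maximal End-Component Decomposition. *J. ACM.*

Dechter, R.; and Pearl, J. 1985. Generalized Best-First Search Strategies and the Optimality of A\*. *J. ACM.*

Hesse, W. 2003. Directed Graphs Requiring Large Numbers of Shortcuts. *SODA.*

Jensen, P. G.; Larsen, K. Guldstrand; Srba, J.; and Ulrik, N. J. 2023. Elimination of Detached Regions in Dependency Graph Verification. *SPIN.*

Ko, Y. K. 2026a. Unconditional Boolean Dynamic Lower Bounds from Disjointness. arXiv:2610.10904.

Ko, Y. K. 2026b. Amortized Cell-Probe Lower Bounds for Dynamic Boolean Problems. arXiv:2611.11508.

Larsen, K. Green. 2012. The Cell Probe Complexity of Dynamic Range Counting. *STOC.*

Larsen, K. Green; and Yu, H. 2023. Super-Logarithmic Lower Bounds for Dynamic Graph Problems. arXiv:2304.08745.

Liu, X.; and Smolka, S. A. 1998. Simple Linear-Time Algorithms for Minimal Fixed Points. *ICALP.*

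Pătraşcu, M. 2011. Unifying the Landscape of Cell-Probe Lower Bounds. *SIAM J. Comput.*

Pătraşcu, M.; and Demaine, E. D. 2006. Logarithmic Lower Bounds in the Cell-Probe Model. *SIAM J. Comput.*

Schmalz, J.; and Jain, C. 2026. Algorithms for Deciding the Safety of States in Fully Observable Non-deterministic Problems: Technical Report. arXiv:2603.15282.

Weinstein, O.; and Yu, H. 2016. Amortized Dynamic Cell-Probe Lower Bounds from Four-Party Communication. arXiv:1604.03030.

Yao, A. C. 1981. Should Tables Be Sorted? *J. ACM.*
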